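# What is the optimal regret of Stochastic Gradient for Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baudry et al. [1] showed that the softmax *Stochastic Gradient Bandit* (SGB) guarantees logarithmic regret only if its learning rate is tuned to the unknown gap. We determine the best asymptotic regret that the same update, REINFORCE with a constant learning rate, can reach over **all** parametrizations of the policy. For $K$ arms with rewards in $[-1,1]$ and a unique optimal arm of mean $\mu_1$, it is

$$\sum_{k\ge 2}\frac{\Delta_k}{\mathcal D_k}\log T,\qquad \mathcal D_k=\sup_{0\le a\le 1}\Big\{a\mu_1+\mathbb E_{r\sim\nu_k}[\log(1-ar)]\Big\}.$$

No parametrization with sub-polynomial regret on all instances does better on any of them. One explicit smooth network, trained with learning rate $1$, attains this regret on every instance. It is infinitely wide, but $\mathcal O(K\log^2T)$ parameters suffice up to horizon $T$. Unless $\mu_1=0$, the constant is strictly worse than the Lai–Robbins constant, by a factor that can be arbitrarily large. With the usual running-average baseline, the same network attains the Lai–Robbins bound whenever each gap is at most a quarter of the arm's variance.

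## 1 Introduction

In a $K$-armed bandit $\nu=(\nu_k)_{k\in[K]}$, the learner draws an arm $A_t$ at each step $t$, with probabilities $(p_{k,t})_{k\in[K]}$ determined by the history $\mathcal H_{t-1}$. It then observes a reward $r_t\sim\nu_{A_t}$. We denote by $\mathcal F^K_\star$ the class of instances whose distributions are supported on $[-1,1]$ and whose optimal arm is unique. In the analysis this arm is labelled $1$. With means $\mu_k$ and gaps $\Delta_k=\mu_1-\mu_k$, the *regret* is

$$\mathcal R_T(\nu)=\mathbb E\Big[\sum_{t=1}^T\rho_t\Big],\qquad \rho_t:=\sum_{k=2}^K p_{k,t}\Delta_k .$$

A policy is *uniformly efficient* if $\mathcal R_T(\nu)=o(T^\alpha)$ for all $\alpha>0$ and all $\nu\in\mathcal F_\star^K$. Every such policy satisfies the Lai–Robbins bound [2, 3]:

$$\forall\nu\in\mathcal F_\star^K,\qquad \liminf_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\ \ge\ \sum_{k=2}^K\frac{\Delta_k}{\mathcal K_{\inf}(\nu_k,\mu_1)} . \tag{1}$$

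Here $\mathcal K_{\inf}(\nu_k,\mu)$ is the infimum of $\mathrm{KL}(\nu_k,\nu')$ over distributions $\nu'$ on $[-1,1]$ with mean larger than $\mu$. The standard proof [4] compares $\nu$ only with instances in which arm $k$ is the unique optimal arm, so it applies to $\mathcal F_\star^K$. For $\mu_k<\mu<1$, the dual formula of Honda and Takemura [5] and the substitution $\lambda=a/(1-a\mu)$ give

$$\mathcal K_{\inf}(\nu_k,\mu)=\sup_{0\le\lambda\le\frac1{1-\mu}}\mathbb E_{\nu_k}\big[\log(1-\lambda(r-\mu))\big]=\sup_{0\le a\le1}\Big\{\mathbb E_{\nu_k}[\log(1-ar)]-\log(1-a\mu)\Big\}. \tag{2}$$

**Notation** We write $\Delta=\min_{k\ge2}\Delta_k$, $\mathbb E_t[\cdot]=\mathbb E[\cdot\mid\mathcal H_{t-1}]$ and $\log_+x=\max\{\log x,0\}$. A quantity indexed by $t$ is *predictable* if it is determined by $\mathcal H_{t-1}$.

### 1.1 Motivation and related work

REINFORCE [6] is the basic policy gradient method, and SGB [7] is its instance with one softmax logit per arm. Mei et al. [8, 9] proved that SGB converges to the optimal arm, for any constant learning rate $\eta$. Its regret is more delicate. For two arms, Baudry et al. [1] located a threshold near $\eta=\Delta$ between logarithmic and polynomial regret. For $K$ arms, Lattimore [10, 11] proved a bound $\mathcal O(K\log K\log T/\eta)$ for $\eta$ of order $\Delta^2/\log T$. Jia and Ouyang [12] obtained logarithmic regret for $\eta$ of order $\Delta/K$, the scale conjectured in [1].

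All these tunings use the gap. Without it, Denisov and Walton [13] come within an arbitrarily slowly growing factor of $\log T$ by using state-dependent rates, and they ask whether policy gradient methods can reach $\mathcal O(\log T)$. The experiments of [1] also show instances where a well-tuned SGB falls clearly behind policies that match (1).

These results do not tell which limitations come from the softmax and which come from the stochastic gradient update. The distinction matters because, in practice, the update is applied to networks with many parameters. Other parametrizations have been studied for their optimization rates [14, 15], and baselines for their effect on convergence [16]. We know of no earlier result that identifies the optimal regret of the update itself.

Our construction builds on several known ideas. Gradient steps on squared weights are multiplicative [17], and small initial weights make units switch on one after another [18]. Products of the form $\prod_t(1+a\xi_t)$ underlie testing by betting [19], whose connection with $\mathcal K_{\inf}$ has been used in bandit algorithms [20, 21]. The resulting sampling rule resembles MED [22]. Designing a network so that gradient descent carries out another algorithm is in the spirit of Abbe and Sandon [23]. Our lower bound passes to a limit of rare rewards, a regime studied for best-arm identification in [24].

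### 1.2 Stochastic gradient policies and the network SGN

A *stochastic gradient policy* consists of a Hilbert space $\Theta$, a differentiable map $\pi$ from $\Theta$ to the positive probability vectors on $[K]$, an initial point $\theta_1$ and a learning rate $\eta>0$. It samples $A_t\sim\pi(\theta_t)$ and performs the update

$$\theta_{t+1}=\theta_t+\eta\,(r_t-b_t)\,\nabla\log\pi_{A_t}(\theta_t). \tag{3}$$

We consider two versions. *Without baseline*, $b_t=0$, as in [1]. *With baseline*, $b_1=0$ and $b_t=\frac1{t-1}\sum_{s<t}r_s$ for $t\geq 2$, as in [7]. SGB is the case $\pi_k(\theta)\propto e^{\theta_k}$.

We now define the *Stochastic Gradient Network* (SGN) of width $J\in\mathbb N\cup\{\infty\}$. Let

$$f(x)=\frac{x}{1+x},\qquad (a_i)_{i\ge1}=\Big(\tfrac12,\ \tfrac14,\tfrac34,\ \tfrac18,\tfrac38,\tfrac58,\tfrac78,\ \dots\Big).$$

The sequence $(a_i)$ is dense in $(0,1)$ and satisfies $a_i\ge 1/(2i)$. Each arm $k$ has $J$ *units*, and unit $j$ has weights $\theta_k^{j,1},\dots,\theta_k^{j,j}$, all initialized at $e^{-j}$. The policy is

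$$\pi_k(\theta)\propto e^{-L_k},\qquad L_k=\sum_{j=1}^J f(Q_k^j),\qquad Q_k^j=\frac12\sum_{i=1}^j a_i\,(\theta_k^{j,i})^2 . \tag{4}$$

We call $L_k$ the *penalty* of arm $k$. Its Hessian is block diagonal, with blocks of operator norm at most $1$. Hence $L_k$ has a $1$-Lipschitz gradient for every width, including $J=\infty$ with $\Theta=\ell^2$.

For this parametrization, the update (3) reads

$$\theta^{j,i}_{k,t+1}=\theta^{j,i}_{k,t}\big(1+a_i\,f'(Q^j_{k,t})\,\xi_{k,t}\big),\qquad \xi_{k,t}:=\eta(r_t-b_t)\big(p_{k,t}-\mathbb 1(A_t=k)\big). \tag{5}$$

We take $\eta\le1$ without baseline and $\eta\le1/2$ with baseline, so that $\eta|r_t-b_t|\le1$. All weights then stay positive, and

$$|\xi_{k,t}|\le1,\quad \mathbb E_t[\xi_{k,t}]=\eta\,p_{k,t}(\Delta_k-\rho_t),\quad \mathbb E_t[\xi_{k,t}^2]\le p_{k,t}(1-p_{k,t}),\quad \mathbb E_t|\xi_{k,t}|\le2p_{k,t}. \tag{6}$$

Since penalties are non-negative, we also have

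$$p_{1,t}\ge e^{-L_{1,t}}/K,\qquad p_{k,t}\le e^{L_{1,t}-L_{k,t}} . \tag{7}$$

**Intuition** While $Q_k^j$ is small, $f'\approx1$ and $\theta^{j,i}_{k,t}\approx e^{-j}\prod_{s<t}(1+a_i\xi_{k,s})$. The product is the wealth of a gambler who stakes a fraction $a_i$ on arm $k$ being worse than the current policy. Unit $j$ switches on when the best wealth reaches $e^j$, and then adds about $1$ to the penalty. The penalty therefore tracks the best log-wealth.

In SGB the corresponding quantity is $\exp(\sum_s\xi_{k,s})$. For the optimal arm, it is guaranteed to be a supermartingale only when $\eta$ is at most of order $\Delta$, which explains the threshold found in [1]. For that arm, the product is a supermartingale whatever the gap.

### 1.3 Outline and contributions

In Section 2 we state a regret upper bound for SGN (Theorem 1) and prove a matching lower bound for every parametrization (Theorem 2). Together they give the optimal regret of stochastic gradient without baseline (Corollary 1), and show that no architecture can replace a baseline (Corollary 2). Table 1 summarizes these results. Section 3 derives Theorem 1 from four lemmas, which are proved in the appendix.

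| Parametrization | Baseline | $\eta$ | Regret |
|---|---|---|---|
| Softmax | none | any fixed value | polynomial on some instances [1] |
| Any uniformly efficient one | none | any | at least $(1-o(1))\sum_k\frac{\Delta_k}{\mathcal D_k}\log T$ (Thm. 2) |
| SGN | none | $1$ | $\sim\sum_k\frac{\Delta_k}{\mathcal D_k}\log T$ on every instance (Cor. 1) |
| SGN | running average | $1/2$ | always logarithmic, and matches (1) if all $\Delta_k\le\mathrm{Var}(\nu_k)/4$ (Cor. 2) |

Table 1: Regret of the update (3) on $\mathcal F_\star^K$ when the gaps are unknown.

## 2 Characterizing the optimal regret of stochastic gradient

### 2.1 Regret analysis of SGN

Set $b=0$ without baseline and $b=\mu_1$ with baseline. For $k\ge2$, define

$$\mathcal D_k^{\eta,b}:=\sup_{0\le\lambda\le\eta}\Big\{\lambda(\mu_1-b)+\mathbb E_{\nu_k}\big[\log(1-\lambda(r-b))\big]\Big\},\qquad \mathcal D_k:=\mathcal D_k^{1,0}. \tag{8}$$

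The function in braces is concave, vanishes at $0$ and has slope $\Delta_k$ there. Hence $\mathcal D_k^{\eta,b}>0$.

**Theorem 1** (Regret upper bound for SGN). *Run SGN without baseline and with $\eta\in(0,1]$, or with baseline and $\eta\in(0,1/2]$. For every $\nu\in\mathcal F_\star^K$ and $\varepsilon>0$ there is a constant $C$, depending only on $(\nu,\eta,\varepsilon)$, such that for every horizon $T$ and every width $J\ge2\log T$, including $J=\infty$,*

$$\mathcal R_T(\nu)\ \le\ (1+\varepsilon)\sum_{k=2}^K\frac{\Delta_k}{\mathcal D_k^{\eta,b}}\,\log T+C .$$

The proof is given in Section 3. The width need not be tuned, since the bound does not grow with $J$.

**Comparison with existing results** Let $s_k^2=\mathbb E_{\nu_k}[r^2]$. For $|x|\le a<1$ we have $\log(1-x)\ge-x-\frac{x^2}{2(1-a)}$. Choosing $a=\Delta_k/(s_k^2+\Delta_k)$ in the definition of $\mathcal D_k$, or $a=1$ if $s_k=0$, gives

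$$\frac{\Delta_k}{\mathcal D_k}\le\frac{2s_k^2}{\Delta_k}+2 .$$

A single learning rate thus adapts to the gap and the second moment of each arm separately. By contrast, the bound $(K-1)\log T/\eta$ of [12] is of order $K^2\log T/\Delta$ after tuning $\eta$ to the gap.

### 2.2 A lower bound for every parametrization

Theorem 3 of [1] constrains SGB by comparing its regret with the Lai–Robbins bound. We also use that bound, but apply it to a diluted copy of the instance, on which the update (3) makes the same moves more slowly.

**Theorem 2** (Regret lower bound). *Every uniformly efficient stochastic gradient policy without baseline satisfies*

$$\forall\nu\in\mathcal F_\star^K,\qquad\liminf_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\ \ge\ \sum_{k=2}^K\frac{\Delta_k}{\mathcal D_k}.$$

*Proof.* Fix $\delta\in(0,1/2]$ and let $\nu_k^\delta$ be the mixture of $\nu_k$, with weight $\delta$, and the point mass at $0$. The instance $\nu^\delta$ belongs to $\mathcal F_\star^K$ and has gaps $\delta\Delta_k$.

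Take a run of the policy on $\nu$, with instantaneous regrets $(\rho_n)_{n\ge1}$. Take also independent Bernoulli variables $(\chi_t)$ of mean $\delta$, and let $N_t=\chi_1+\dots+\chi_t$. We build a run on $\nu^\delta$ as follows. If $\chi_t=1$, we use the next action and reward of the run on $\nu$. If $\chi_t=0$, we draw a fresh action from the current policy and return the reward $0$, which leaves the parameter unchanged. Since $\chi_t$ is independent of $\rho_{N_{t-1}+1}$,

$$\mathcal R_T(\nu^\delta)=\mathbb E\Big[\sum_{t=1}^T\delta\,\rho_{N_{t-1}+1}\Big]=\mathbb E\Big[\sum_{t=1}^T\chi_t\,\rho_{N_{t-1}+1}\Big]=\mathbb E\Big[\sum_{n=1}^{N_T}\rho_n\Big]\le\mathcal R_T(\nu).$$

By (2) and the inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\mathcal K_{\inf}(\nu_k^\delta,\delta\mu_1)=\sup_{0\le a\le1}\Big\{\delta\,\mathbb E_{\nu_k}[\log(1-ar)]-\log(1-a\delta\mu_1)\Big\}\le\delta\,\mathcal D_k+\delta^2 .$$

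Applying (1) to $\nu^\delta$ yields $\liminf_T\mathcal R_T(\nu)/\log T\ge\sum_{k\geq 2}\Delta_k/(\mathcal D_k+\delta)$. We conclude by letting $\delta\to0$. $\square$

The proof uses only that the rule does not depend on $t$ and that a zero reward leaves its state unchanged. It therefore also covers non-smooth networks, natural gradients, AdaGrad and state-dependent learning rates, when these are run without baseline.

By Theorem 1, SGN with $J=\infty$ is uniformly efficient, so both theorems apply to it.

**Corollary 1** (Optimal regret of stochastic gradient). *SGN without baseline, with $J=\infty$ and $\eta=1$, satisfies*

$$\forall\nu\in\mathcal F_\star^K,\qquad\lim_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}=\sum_{k=2}^K\frac{\Delta_k}{\mathcal D_k}.$$

*No uniformly efficient stochastic gradient policy without baseline has a smaller constant on any instance.*

**Comparison with the Lai–Robbins bound** The definition of $\mathcal D_k$ is the last expression in (2), with $-\log(1-a\mu_1)$ replaced by $a\mu_1$. Hence $\mathcal D_k=\mathcal K_{\inf}(\nu_k,\mu_1)$ if $\mu_1=0$, and $\mathcal D_k<\mathcal K_{\inf}(\nu_k,\mu_1)$ otherwise. For Bernoulli rewards,

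$$\mathcal D_k=\mu_k\log(\mu_k/\mu_1)+\mu_1-\mu_k ,$$

which is the divergence between Poisson distributions of means $\mu_k$ and $\mu_1$. As $\Delta_k\to0$, the ratio $\mathcal K_{\inf}/\mathcal D_k$ tends to $1/(1-\mu_1)$, which can be arbitrarily large. For small gaps, the baseline removes this loss entirely.

**Corollary 2** (Lai–Robbins optimality with a baseline). *SGN with baseline, $J=\infty$ and $\eta\le1/2$ has logarithmic regret on every $\nu\in\mathcal F_\star^K$. If $\Delta_k\le\frac\eta2\mathrm{Var}(\nu_k)$ for all $k\ge2$, then*

$$\lim_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}=\sum_{k=2}^K\frac{\Delta_k}{\mathcal K_{\inf}(\nu_k,\mu_1)} .$$

*Proof.* The first claim follows from Theorem 1. For the second, let $y=\mu_1-r$ with $r\sim\nu_k$, so that $0<1+\eta y\le2$. The derivative of the concave function $\lambda\mapsto\mathbb E[\log(1+\lambda y)]$ at $\lambda=\eta$ is

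$$\mathbb E\Big[\frac{y}{1+\eta y}\Big]=\Delta_k-\eta\,\mathbb E\Big[\frac{y^2}{1+\eta y}\Big]\le\Delta_k-\frac\eta2\mathrm{Var}(\nu_k)\le0 .$$

This forces $\mu_1<1$, and shows that the first supremum in (2) is reached in $[0,\eta]$. Thus $\mathcal D_k^{\eta,\mu_1}=\mathcal K_{\inf}(\nu_k,\mu_1)$, and the result follows from Theorem 1 and (1). $\square$

## 3 Tools for upper bounding the regret

Following [1], we separate the *failure regret*, incurred while $p_{1,t}$ is far from $1$, from the *post-convergence term*.

From now on, $C$ denotes a constant that may change from line to line. It may depend on $\nu$, $\eta$ and the auxiliary parameters fixed in each statement, but not on $T$, $J$ or the unit index $j$. "For $J$ large" means for all $J$ above such a constant. A sequence of events $(\mathcal G_t)_{t\ge1}$ is *typical* if it is predictable and $\sum_{t\ge1}\mathbb P(\mathcal G_t^c)\le C$.

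### 3.1 The failure regret is finite

The first lemma controls the optimal arm. It replaces the supermartingale argument of [1, Thm. 1] and requires no relation between $\eta$ and $\Delta$.

**Lemma 1.** *For every width, $\ \mathbb E\big[\sum_{t\ge1}\rho_t\,\mathbb 1(L_{1,t}>2)\big]\le C$.*

The second lemma bounds the number of pulls of a sub-optimal arm while one of its units is off.

**Lemma 2.** *Fix $k\ge2$, an index $i$, and numbers $c>0$ and $q\ge1$. Assume that $\mathbb E_t[\log(1+a_i\xi_{k,t})]\ge c\,p_{k,t}$ on a typical sequence of events. Then, for every unit $j\ge i$ and every random time $\tau$ such that the events $\{\tau\le t\}$ are predictable,*

$$\mathbb E\Big[\sum_{t\ge\tau}p_{k,t}\,\mathbb 1(Q^j_{k,t}\le q)\Big]\le\frac{6(1+q)^2}{c}\,\mathbb E\Big[\log_+\big(1/\theta^{j,i}_{k,\tau}\big)\,\mathbb 1(\tau<\infty)\Big]+C .$$

An induction from the worst arm to the second best combines the two lemmas.

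**Lemma 3.** *For every $\delta\in(0,1)$ and $J$ large, the events $\mathcal G_t^\delta=\{p_{1,t}\ge1-\delta,\ |b_t-b|\le\delta\}$ are typical.*

### 3.2 The post-convergence term

Fix $k\ge2$ and write $D=\mathcal D_k^{\eta,b}$. For $\beta\in(0,1/2)$, define

$$\tau_j=\inf\Big\{t\ge1:\ \sum_{s<t}p_{k,s}\ge\frac{(1-\beta)j}{D}\Big\}.$$

The last lemma says that, by time $\tau_j$, one weight of unit $j$ has made up almost all of its initial deficit.

**Lemma 4.** *For every $\beta\in(0,1/2)$ there is an index $i^\star$ such that, for $J$ large:*

1. *$\mathbb E_t[\log(1+a_{i^\star}\xi_{k,t})]\ge\frac D2\,p_{k,t}$ on a typical sequence of events;*
2. *for every unit $j\ge i^\star$, $\ \mathbb E\big[\log_+(1/\theta^{j,i^\star}_{k,\tau_j})\,\mathbb 1(\tau_j<\infty)\big]\le4\beta j+C$.*

*Proof of Theorem 1.* Let $\alpha\in(0,1/8]$, $\beta=\alpha^4/384$ and $n=\lceil(1+4\alpha)\log T\rceil$. Take $i^\star$ from Lemma 4. Bounded horizons are absorbed in $C$, so we may assume that $J$ is large, that $n\le2\log T\le J$, and that $i^\star\le\alpha n/2$.

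We apply Lemma 2 with $c=D/2$ and $q=1/\alpha$. By Lemma 4, for $i^\star\le j\le n$,

$$\mathbb E\Big[\sum_{t\ge\tau_j}p_{k,t}\,\mathbb 1(Q^j_{k,t}\le1/\alpha)\Big]\le\frac{48}{\alpha^2D}\cdot4\beta j+C\le\frac{\alpha^2n}{2D}+C . \tag{9}$$

Let $O_t$ be the number of units $j\in\{i^\star,\dots,n\}$ with $Q^j_{k,t}\le1/\alpha$. If $O_t\le\alpha n/2$, then at least $(1-\alpha)n$ units contribute $1/(1+\alpha)$ or more to the penalty, so

$$L_{k,t}\ge\frac{1-\alpha}{1+\alpha}\,n\ge\log T.$$

If moreover $L_{1,t}\le2$, then (7) gives $p_{k,t}\le e^2/T$. In all cases, therefore,

$$p_{k,t}\le p_{k,t}\mathbb 1(t<\tau_n)+p_{k,t}\mathbb 1(L_{1,t}>2)+\frac{e^2}{T}+\frac{2}{\alpha n}\,p_{k,t}\,O_t\,\mathbb 1(t\ge\tau_n).$$

We sum over $t\le T$ and take expectations. The first term contributes at most $n/D+1$, by definition of $\tau_n$. The second contributes at most $C$, by Lemma 1 and $p_{k,t}\le\rho_t/\Delta$. Since $\tau_n\ge\tau_j$ for $j\le n$, the last contributes at most $\alpha n/D+C$, by (9). Hence

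$$\mathbb E\Big[\sum_{t=1}^Tp_{k,t}\Big]\le\frac{(1+\alpha)(1+4\alpha)}{D}\log T+C .$$

Choose $\alpha$ with $(1+\alpha)(1+4\alpha)\le1+\varepsilon$, multiply by $\Delta_k$ and sum over $k$. $\square$

## 4 Conclusion

We determined the optimal asymptotic regret of constant-rate REINFORCE without baseline, over all parametrizations. The need to know the gap, established for SGB in [1], disappears with a suitable network. The loss from $\mathcal K_{\inf}$ to $\mathcal D_k$ is common to all architectures, and a running-average baseline removes it when the gaps are small relative to the variances.

Our results concern the leading term of the regret. The additive constant in Theorem 1 may be very large, and we prove no worst-case bound. We leave open whether the optimal constant can be combined with regret $\mathcal O(\sqrt{KT})$, and whether a fixed finite number of parameters can attain it on every instance.

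## A Proof of Lemma 1

By (5), $\theta^{j,i}_{k,t}$ lies between $e^{-j}(1-a_i)^t$ and $e^{-j}2^t$. All the potentials used in the appendix are therefore bounded at each fixed time.

Let $\gamma=\eta\Delta/2\in(0,1]$ and $m_t=\eta\,p_{1,t}\rho_t$, and write $\xi_t=\xi_{1,t}$. Since $\rho_t\ge\Delta(1-p_{1,t})$, Equation (6) gives

$$\mathbb E_t[\xi_t]=-m_t,\qquad\mathbb E_t[\xi_t^2]\le\frac{m_t}{2\gamma}. \tag{10}$$

Fix a unit $j$ of arm $1$. Write $w_{i,t}=\theta^{j,i}_{1,t}$, $Q_t=Q^j_{1,t}$ and $\phi_t=f'(Q_t)=(1+Q_t)^{-2}$.

**Step 1: a moment of order larger than one.** Let $U_t=\sum_{i\le j}w_{i,t}^{1+\gamma}$. For $x\ge-1$,

$$(1+x)^{1+\gamma}\le(1+x)(1+\gamma x)=1+(1+\gamma)x+\gamma x^2.$$

With (10), this gives $\mathbb E_t[(1+u\xi_t)^{1+\gamma}]\le1-um_t/2$ for $u\in[0,1]$. We apply it to $u=a_i\phi_t\ge\phi_t/(2j)$ and obtain

$$\mathbb E_t[U_{t+1}]-U_t\le-\frac{m_t\,\phi_t\,U_t}{4j}. \tag{11}$$

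Since $1+\gamma\le2$, we also have $Q_t^{(1+\gamma)/2}\le U_t$.

**Step 2: return from saturation.** By (5), $Q_{t+1}=Q_t+X_t\xi_t+Y_t\xi_t^2$, where

$$X_t=\phi_t\sum_{i\le j}a_i^2w_{i,t}^2\in\Big[\frac{\phi_tQ_t}{j},\,2\phi_tQ_t\Big],\qquad Y_t=\frac{\phi_t^2}{2}\sum_{i\le j}a_i^3w_{i,t}^2\le\frac{\phi_tX_t}{2}.$$

In particular $|Q_{t+1}-Q_t|\le\frac32X_t|\xi_t|$, so that

$$Q_{t+1}^2-Q_t^2\le2Q_tX_t\xi_t+\Big(\phi_tQ_tX_t+\tfrac94X_t^2\Big)\xi_t^2\le2Q_tX_t\xi_t+6\phi_tQ_tX_t\xi_t^2 .$$

By (10),

$$\mathbb E_t[Q_{t+1}^2]-Q_t^2\le m_tQ_tX_t\Big(\frac{3\phi_t}{\gamma}-2\Big). \tag{12}$$

Let $q_0=\sqrt{3/\gamma}>1$. We distinguish two cases.

- If $Q_t\ge q_0$, then $\phi_t\le\gamma/3$. The right side of (12) is at most $-m_t\phi_tQ_t^2/j\le-m_t/(4j)$.
- If $Q_t<q_0$, then $Q_t^2\le q_0^2\,Q_t^{(1+\gamma)/2}\le3U_t/\gamma$. The right side of (12) is at most $6m_t\phi_tQ_t^2/\gamma\le18\,m_t\phi_tU_t/\gamma^2$.

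**Step 3: combining the two potentials.** Let $\Psi_t=Q_t^2+76\,j\,U_t/\gamma^2$. By (11) and Step 2, the drift $\mathbb E_t[\Psi_{t+1}]-\Psi_t$ is at most $-m_t/(4j)$ if $Q_t\ge q_0$, and at most $-m_t\phi_tU_t/\gamma^2$ otherwise. When $j^{-2}\le Q_t<q_0$, we have $\phi_t\ge\gamma/12$ and $U_t\ge j^{-2}$. Thus, in all cases,

$$\mathbb E_t[\Psi_{t+1}]-\Psi_t\le-\frac{m_t}{12j^2}\,\mathbb 1(Q_t\ge j^{-2}).$$

Since $\Psi_t\ge0$ and $\Psi_1\le77j^2\gamma^{-2}e^{-(1+\gamma)j}$, summing over time gives

$$\mathbb E\Big[\sum_{t\ge1}m_t\,\mathbb 1(Q^j_{1,t}\ge j^{-2})\Big]\le\frac{924\,j^4}{\gamma^2}\,e^{-(1+\gamma)j}. \tag{13}$$

**Step 4: summing over units.** Suppose that $L_{1,t}>2$. Since $f(x)\le\min\{x,1\}$ and $\sum_jj^{-2}<2$, some unit satisfies $Q^j_{1,t}\ge j^{-2}$. There is a largest such $j$, because $Q^j_{1,t}\le j4^te^{-2j}$. For this $j$ we have $L_{1,t}\le j+2$, so (7) gives

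$$\rho_t=\frac{m_t}{\eta\,p_{1,t}}\le\frac{Ke^{j+2}}{\eta}\,m_t .$$

Summing over the possible values of $j$ and using (13),

$$\mathbb E\Big[\sum_{t\ge1}\rho_t\,\mathbb 1(L_{1,t}>2)\Big]\le\frac{924\,e^2K}{\eta\gamma^2}\sum_{j\ge1}j^4e^{-\gamma j}<\infty .\qquad\square$$

## B Proof of Lemma 2

Let $(\mathcal G_t)$ be the typical events of the statement. Write $a=a_i$, $w_t=\theta^{j,i}_{k,t}$, $\phi_t=f'(Q^j_{k,t})$ and $M=1/(1-a)$. Then $|\log(1+ux)|\le M|x|$ for $u\in[0,a]$ and $|x|\le1$. Choose $\kappa>0$ such that

$$\kappa\le\min\Big\{\frac1M,\frac{c}{2M^2}\Big\},\qquad(2q/a)^{\kappa/2}\le2 .$$

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and then (6), we have on $\mathcal G_t$

$$\mathbb E_t[(1+a\xi_{k,t})^{-\kappa}]\le1-\kappa c\,p_{k,t}+\kappa^2M^2p_{k,t}\le1-\frac{\kappa c}{2}\,p_{k,t}.$$

The map $u\mapsto(1+ua\xi_{k,t})^{-\kappa}$ is convex on $[0,1]$ and equals $1$ at $u=0$. Hence, on $\mathcal G_t$,

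$$\mathbb E_t[w_{t+1}^{-\kappa}]\le w_t^{-\kappa}\Big(1-\frac{\kappa c}{2}\,\phi_t\,p_{k,t}\Big).$$

Consider the potential $h_t=\kappa^{-1}\log(1+w_t^{-\kappa})$. By concavity of the logarithm, on $\mathcal G_t$,

$$\mathbb E_t[h_{t+1}]-h_t\le-\frac{c\,\phi_t\,p_{k,t}}{2(1+w_t^\kappa)}\le-\frac{c\,p_{k,t}}{6(1+q)^2}\,\mathbb 1(Q^j_{k,t}\le q).$$

The last step uses that $Q^j_{k,t}\le q$ implies $w_t^2\le2q/a$, and hence $w_t^\kappa\le2$.

In every round, $h_{t+1}-h_t\le|\log(w_{t+1}/w_t)|\le M$. Let $F=\sum_t\mathbb P(\mathcal G_t^c)\le C$. We sum the drift inequalities from $\tau$ to a finite horizon, use $h_t\ge0$, and let the horizon grow. This gives

$$\frac{c}{6(1+q)^2}\,\mathbb E\Big[\sum_{t\ge\tau}p_{k,t}\,\mathbb 1(Q^j_{k,t}\le q)\,\mathbb 1(\mathcal G_t)\Big]\le\mathbb E[h_\tau\mathbb 1(\tau<\infty)]+MF .$$

Finally, $h_\tau\le\log_+(1/w_\tau)+\kappa^{-1}\log2$, and the rounds outside $\mathcal G_t$ add at most $F$ to the sum in the statement. $\square$

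## C Proof of Lemma 3

Order the arms so that $\Delta_2\le\dots\le\Delta_K$, and let $p_0=e^{-2}/K$. If $p_{1,t}<p_0$, then $L_{1,t}>2$ by (7), and $\rho_t\ge\Delta/2$. By Lemma 1, the events $\{p_{1,t}\ge p_0\}$ are therefore typical.

**Step 1: the sampling probabilities.** We show by backward induction on $k=K,\dots,2$ that, for every $\delta\in(0,1)$ and $J$ large, the events $\{p_{k,t}\le\delta\}$ are typical. By the induction hypothesis, which is empty for $k=K$, the events

$$\mathcal G_t=\Big\{p_{1,t}\ge p_0,\ \ p_{l,t}\le\frac{p_0\Delta}{4K}\ \text{ for all }l>k\Big\}$$

are typical for $J$ large. On $\mathcal G_t$,

$$\Delta_k-\rho_t=\sum_{l=1}^Kp_{l,t}(\Delta_k-\Delta_l)\ge p_0\Delta-2\sum_{l>k}p_{l,t}\ge\frac{p_0\Delta}2 .$$

By (6), $\mathbb E_t[\xi_{k,t}]\ge c_1p_{k,t}$ on $\mathcal G_t$, with $c_1=\eta p_0\Delta/2<1$. Choose $i$ with $a_i\le c_1/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get

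$$\mathbb E_t[\log(1+a_i\xi_{k,t})]\ge\frac{a_ic_1}{2}\,p_{k,t}\qquad\text{on }\mathcal G_t,$$

so Lemma 2 applies to this index.

Let $n=\lceil4+2\log(1/\delta)\rceil$ and assume $J\ge i+n$. If $L_{1,t}\le2$ and $Q^j_{k,t}>1$ for all $j\in\{i,\dots,i+n\}$, then $L_{k,t}\ge n/2$, and (7) gives $p_{k,t}\le\delta$. Therefore

$$\delta\,\mathbb 1(p_{k,t}>\delta)\le\frac{\rho_t}{\Delta}\,\mathbb 1(L_{1,t}>2)+\sum_{j=i}^{i+n}p_{k,t}\,\mathbb 1(Q^j_{k,t}\le1).$$

The expected sum of the right side over $t$ is at most $C$, by Lemma 1 and by Lemma 2 with $\tau=1$ and $q=1$. This completes the induction. A union bound over the arms shows that the events $\{p_{1,t}\ge1-\delta\}$ are typical for $J$ large.

**Step 2: the baseline.** Without baseline there is nothing more to prove. With baseline, let $N$ be the number of rounds in which $\rho_s>\delta/3$. Since $\rho_s\le2(1-p_{1,s})$, Step 1 gives $\mathbb E[N]\le C$ for $J$ large. As $\mathbb E_s[r_s]=\mu_1-\rho_s$,

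$$|b_{t+1}-\mu_1|\le\frac\delta3+\frac{2N}{t}+\Big|\frac1t\sum_{s\le t}(r_s-\mathbb E_s[r_s])\Big| .$$

The second term exceeds $\delta/3$ in at most $6N/\delta$ rounds. By the Azuma–Hoeffding inequality, the third exceeds $\delta/3$ with probability at most $2e^{-t\delta^2/72}$. Hence $\sum_t\mathbb P(|b_t-\mu_1|>\delta)\le C$. $\square$

## D Proof of Lemma 4

Write $\xi_t=\xi_{k,t}$ and $p_t=p_{k,t}$. For $u\in[0,1]$, let

$$g(u)=u\eta(\mu_1-b)+\mathbb E_{\nu_k}\big[\log(1-u\eta(r-b))\big],$$

so that $D=\sup_{[0,1]}g$. The function $g$ is concave with $g(0)=0$, hence

$$g(xu)\ge x\,g(u)\qquad\text{for }x\in(0,1]. \tag{14}$$

It is also continuous on $[0,1)$, and (14) shows that its supremum over $[0,1)$ equals $D$. By density, we can choose $i^\star$ such that $a^\star=a_{i^\star}$ satisfies $g(a^\star)\ge(1-\beta/4)D$. Fix $\bar a\in[a^\star,1)$ with $1/\bar a\le1+\beta/4$, and set

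$$M=(1-\bar a)^{-2},\qquad\delta=\frac{\beta D}{48M}.$$

Since $D\le1+\log2$, we have $\delta<1$. We call round $t$ *good* if the event $\mathcal G_t^\delta$ of Lemma 3 holds, and *bad* otherwise.

**Step 1: growth rates in good rounds.** We claim that, in a good round,

$$\forall u\in[0,\bar a],\qquad\big|\mathbb E_t[\log(1+u\xi_t)]-p_t\,g(u)\big|\le6M\delta\,p_t=\frac{\beta D}{8}\,p_t . \tag{15}$$

Note that $p_t\le\delta$, and that the first two derivatives of $x\mapsto\log(1+ux)$ are bounded by $M$ on $[-1,1]$.

- If $A_t=k$, then $\xi_t=-\eta(r_t-b_t)(1-p_t)$ is within $2\delta$ of $-\eta(r_t-b)$. This case contributes $p_t\,\mathbb E_{\nu_k}[\log(1-u\eta(r-b))]$, up to an error $2M\delta p_t$.
- If $A_t\ne k$, then $\xi_t=p_t\,\eta(r_t-b_t)$, and $\log(1+u\xi_t)$ is within $Mp_t^2/2$ of $u\xi_t$. Moreover, $\mathbb E_t[\eta(r_t-b_t)\mathbb 1(A_t\ne k)]$ is within $3\delta$ of $\eta(\mu_1-b)$. This case contributes $p_t\,u\eta(\mu_1-b)$, up to an error $(3+M/2)\delta p_t$.

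Adding the two cases proves (15). Taking $u=a^\star$ gives the first claim of the lemma.

**Step 2: a likely event.** Fix a unit $j\ge i^\star$. Write $w_{i,t}=\theta^{j,i}_{k,t}$ and $\phi_t=f'(Q^j_{k,t})$, and define

$$Z^\star_t=\log(1+a^\star\phi_t\xi_t),\qquad Z_{i,t}=\frac1{\bar a}\log(1+\bar a\,a_i\phi_t\xi_t)\quad(i\le j).$$

Then $Z_t^\star=\log(w_{i^\star,t+1}/w_{i^\star,t})$, and concavity gives $Z_{i,t}\ge\log(w_{i,t+1}/w_{i,t})$. Each of these $j+1$ variables is bounded in absolute value by $M|\xi_t|$. By (6), each has conditional second moment at most $M^2p_t$. By definition of $\tau_j$,

$$\sum_{t<\tau_j}p_t\le\frac{(1-\beta)j}{D}+1 . \tag{16}$$

Consider the $j+1$ martingales obtained by summing the centered variables $Z-\mathbb E_t[Z]$ over rounds $t<\tau_j$. Let $N$ be the total number of bad rounds. Let $\mathcal E$ be the event that all these martingales stay within $\beta j/8$ of zero and that $(M+D)N\le\beta j/8$.

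Freedman's inequality [25] states that a martingale started at $0$, with increments bounded by $B$ and total conditional variance at most $v$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2v+2Bx))$. We apply it with $B=2M$, $v=M^2(j/D+1)$ and $x=\beta j/8$. We also apply Markov's inequality to $N$, using Lemma 3. This gives

$$\mathbb P(\mathcal E^c)\le2(j+1)e^{-j/C}+\frac Cj\le\frac Cj . \tag{17}$$

**Step 3: no weight becomes large before $\tau_j$.** By (15), in good rounds

$$\mathbb E_t[Z_{i,t}]\le(1+\beta/4)(1+\beta/8)Dp_t\le(1+\beta/2)Dp_t .$$

In bad rounds, $\mathbb E_t[Z_{i,t}]\le M$. By (16), on $\mathcal E$, for all $i\le j$ and all finite $t\le\tau_j$,

$$\log w_{i,t}\le-j+(1+\beta/2)\big((1-\beta)j+D\big)+\frac{\beta j}4\le-\frac{\beta j}4+2D .$$

Hence $Q^j_{k,t}\le j\,e^{4D-\beta j/2}$. There is therefore a constant $j_0$ such that, for $j\ge j_0$, we have $\phi_t\ge1-\beta/4$ for all $t<\tau_j$ on $\mathcal E$.

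**Step 4: the weight $i^\star$ grows at nearly the rate $D$.** Let $j\ge j_0$. On $\mathcal E$, in a good round $t<\tau_j$, Equations (14) and (15) give

$$\mathbb E_t[Z_t^\star]\ge\Big(\phi_t\,g(a^\star)-\frac{\beta D}8\Big)p_t\ge(1-\beta)Dp_t .$$

In a bad round, $\mathbb E_t[Z^\star_t]\ge-M\ge(1-\beta)Dp_t-(M+D)$. Consequently, on $\mathcal E\cap\{\tau_j<\infty\}$,

$$\log w_{i^\star,\tau_j}\ge-j+(1-\beta)^2j-\frac{\beta j}4\ge-3\beta j . \tag{18}$$

**Step 5: taking expectations.** For every $j\ge i^\star$, on $\{\tau_j<\infty\}$,

$$\log_+(1/w_{i^\star,\tau_j})\le V_j:=j+M\sum_{t<\tau_j}|\xi_t| .$$

By (6) and (16), the predictable part of the last sum is at most $2(j/D+1)$, and its martingale part has second moment at most $j/D+1$. Thus $\mathbb E[V_j^2]\le Cj^2$, which proves the second claim for $j<j_0$. For $j\ge j_0$, we combine (17), (18) and the Cauchy–Schwarz inequality:

$$\mathbb E\big[\log_+(1/w_{i^\star,\tau_j})\,\mathbb 1(\tau_j<\infty)\big]\le3\beta j+\sqrt{\mathbb E[V_j^2]\,\mathbb P(\mathcal E^c)}\le3\beta j+C\sqrt j\le4\beta j+C .\qquad\square$$
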